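\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Da}{D_{\underline{\alpha}}}

\begin{document}

\title{A short proof that multivariate R\'enyi divergences characterise\\
isoelastic betting on multiple lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ducuara, Haapasalo, and Takakura expressed the isoelastic certainty equivalent of $d$ simultaneous lotteries through a multivariate R\'enyi divergence. Their proof removes the bets one at a time, and a second recursion handles side information. We give a shorter proof based on a single change of measure. Once each outcome is reweighted by the utility it brings, a pointwise identity shows that the gambler's regret is itself a multivariate R\'enyi divergence, of the same orders, between the reweighted distribution and the bets. The optimal value and all optimal bets follow without recursion, with or without side information. An elementary chain rule then recovers the original decomposition and the original conditional bound, with the same auxiliary distributions. As in the original theorem, alphabets are finite, distributions have full support, and the risk-aversion parameters $R_k$ lie on one side of $1$ and satisfy $\sum_kR_k>d-1$; the case where all equal $1$ is read as a limit. We normalise the divergence by $1/(\alpha_0-1)$. This agrees with the original statement when every $R_k\le2$, and is a necessary correction otherwise.
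\end{abstract}
\maketitle

\section{Introduction}

Gambling has supplied operational meanings for information measures since Kelly's study of horse races \cite{kelly}. For a gambler with logarithmic utility, the best growth rate at fair odds is a relative entropy. For isoelastic utility, R\'enyi divergences take its place \cite{soklakov,BLP}. In particular, Bleuler, Lapidoth, and Pfister (BLP) split the gambler's figure of merit into three terms, measuring the fairness of the odds, the bookmaker's error, and the gambler's error. They also identified a conditional R\'enyi divergence that accounts for side information \cite{BLP}. Ducuara and Skrzypczyk phrased these results in terms of the certainty equivalent and carried them over to quantum states \cite{DS}.

The multivariate R\'enyi divergence $\Da$ compares $d+1$ distributions at once, and arises in the large-sample comparison of statistical experiments \cite{farooq}. Ducuara, Haapasalo, and Takakura (DHT) found a betting game that it describes \cite{DHT}. A race has distribution $p_0$, there are $d$ bookmakers with odds $o_k=1/(F_kp_k)$, where $p_k$ is a distribution and $F_k$ a constant, and the gambler places a bet $b_k$ with each. The main theorem of \cite{DHT} decomposes the certainty equivalent $w$ as
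\begin{equation*}
\log w=\Da(p_0,\dots,p_d)+\sum_{k=1}^d\frac{\alpha_k}{\alpha_0-1}
\Big(D_{S_k}(q_k\|b_k)+\log F_k\Big).
\end{equation*}
Here the orders are fixed by risk-aversion parameters in the range recalled in Section~\ref{s:games}, and the $q_k$ are explicit distributions. With side information, the theorem gives an upper bound of the same form. In both cases the optimal value at fair odds is the exponential of a multivariate divergence.

The only proof known to us is that of \cite{DHT}. It applies the single-lottery calculation of BLP to the first bet, then to the resulting normalising constant to extract the second bet, and so on. The multivariate divergence appears after $d$ rounds. With side information the recursion is run afresh with two levels of normalisation. Each round after the first then needs Jensen's inequality, in a direction that depends on the risk regime.

In this work we obtain the multivariate divergence in the first step. We reweight the race by the utility of each outcome, and call the resulting distribution $\rho$. The definition of $w$ then says that
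\begin{equation*}
\rho^{\alpha_0}b_1^{\alpha_1}\cdots b_d^{\alpha_d}
\qquad\text{and}\qquad
p_0^{\alpha_0}p_1^{\alpha_1}\cdots p_d^{\alpha_d}
\end{equation*}
are proportional, with ratio $w^{1-\alpha_0}$ at fair odds. Summing over outcomes gives
\begin{equation*}
\log w=\Da(p_0,p_1,\dots,p_d)-\Da(\rho,b_1,\dots,b_d)
\end{equation*}
for such odds. All lotteries and both risk regimes are treated together, and side information changes only the way in which the sum is taken.

Several ingredients have precedents. Reweighting by marginal utility is standard in portfolio theory \cite{coxhuang}. For logarithmic utility, Sharma writes the shortfall of a portfolio as a relative entropy to a measure tilted by that portfolio \cite{sharma}. Normalised geometric means are the logarithmic opinion pools of statistics \cite{genest}; see \cite{balsubramani} for their relation to multivariate divergences. Finally, to put the regret in the form used by DHT, we need a chain rule whose elementary step is the algebra of \cite{BLP,DHT}. Here that step is carried out once, and it is not needed for the optimal value or the optimal bets.

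\subsection{Organisation and summary of results}

Section~\ref{s:div} defines the divergences and states their positivity and chain rule. Section~\ref{s:games} describes the game and derives the pointwise identity. Sections~\ref{s:unc} and~\ref{s:con} recover Results~1 and~2 of \cite{DHT} and their corollaries, for finite alphabets, full support, and the normalisation explained in Section~\ref{s:div}. They also give the regret as a single divergence, which makes the statement with side information an equality. Section~\ref{s:sum} concludes. The proofs are in Appendices~\ref{a:props} and~\ref{a:main}, and use no result of \cite{BLP,DHT}. Appendix~\ref{a:cont} treats continuous sample spaces under positivity and finiteness assumptions.

\section{Multivariate R\'enyi divergences}\label{s:div}

\subsection{Notation and two classical inequalities}

The alphabets $\mathcal X$ and $\mathcal G$ are finite. As in \cite{DHT}, all probability mass functions (PMFs), including joint and conditional ones, have full support. For a joint PMF $\mu(x,g)$ we write $\mu(g)$ and $\mu(x|g)$ for its marginal and conditional.

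We call orders $\underline\alpha=(\alpha_0,\dots,\alpha_d)$ \emph{admissible} if they sum to $1$, if $\alpha_0\in(0,1)\cup(1,\infty)$, and if $\alpha_1,\dots,\alpha_d$ are all nonnegative or all nonpositive. The partial sums $A_k\coloneqq\alpha_0+\dots+\alpha_k$ then move monotonically from $\alpha_0$ to $1$, so they are positive. For $k=1,\dots,d$ we put
\begin{equation}\label{eq:par}
S_k\coloneqq\frac{A_k}{A_{k-1}},\qquad
t_k\coloneqq\frac{\alpha_k}{\alpha_0},\qquad
T\coloneqq\sum_{l=1}^dt_l=\frac{1-\alpha_0}{\alpha_0},\qquad
\gamma_k\coloneqq\frac{t_k}{T}=\frac{\alpha_k}{1-\alpha_0}.
\end{equation}
The $\gamma_k$ are nonnegative and sum to $1$.

We use two classical facts \cite{HLP}. The first is the weighted AM--GM inequality: $\prod_ky_k^{\gamma_k}\le\sum_k\gamma_ky_k$ for $y_k>0$, with equality exactly when the $y_k$ of nonzero weight coincide. The second is the power-mean inequality: for a PMF $\mu$ and a real function $f$, the mean
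\begin{equation*}
M_s(f;\mu)\coloneqq\frac1s\log\mathbb E_\mu\big[e^{sf}\big],
\qquad M_0(f;\mu)\coloneqq\mathbb E_\mu[f],
\end{equation*}
is nondecreasing in $s\in\mathbb R$, and strictly increasing unless $f$ is constant.

\subsection{Definitions, positivity, and a chain rule}

The bivariate R\'enyi divergence is $D_S(\mu\|\nu)\coloneqq\frac1{S-1}\log\sum\mu^S\nu^{1-S}$ for $S>0$, $S\ne1$, and $D_1$ is the relative entropy. From now on $\underline\alpha$ is admissible.

\begin{definition}[\emph{Multivariate R\'enyi divergences \cite{farooq,DHT}}]
For PMFs $\mu_0,\dots,\mu_d$ on $\mathcal X$, let
\begin{equation}\label{eq:D}
\Da(\mu_0,\dots,\mu_d)\coloneqq\frac1{\alpha_0-1}
\log\sum_x\prod_{k=0}^d\mu_k(x)^{\alpha_k}.
\end{equation}
For a joint PMF $\mu_0(x,g)$ and conditional PMFs $\mu_1(x|g),\dots,\mu_d(x|g)$, let
\begin{equation}\label{eq:Dc}
\Da(\mu_0,\dots,\mu_d\,|\,G)\coloneqq\frac{\alpha_0}{\alpha_0-1}
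\log\sum_g\Big(\sum_x\mu_0(x,g)^{\alpha_0}
\prod_{k=1}^d\mu_k(x|g)^{\alpha_k}\Big)^{1/\alpha_0}.
\end{equation}
\end{definition}

Taking $\mu_0(g)$ out of the inner sum identifies \eqref{eq:Dc} with the quantity called $D_{\underline\alpha,\alpha_0}$ in \cite{DHT}. It also shows that
\begin{equation}\label{eq:fibre}
\Da(\mu_0,\dots,\mu_d\,|\,G)=-\frac1T\log\sum_g\mu_0(g)
\exp\Big[-T\Da\big(\mu_0(\cdot|g),\dots,\mu_d(\cdot|g)\big)\Big].
\end{equation}

The normalisation needs a comment. The definitions in \cite{DHT} have the denominator $\max_k\alpha_k-1$, whereas the proofs there use $\alpha_0-1$, as we do. The two agree exactly when every risk-aversion parameter $R_k=1+t_k$ is at most $2$. Beyond that range the theorem requires $\alpha_0-1$. For example, $d=1$ and $R_1=3$ give $\underline\alpha=(1/3,2/3)$, and the other denominator would double the divergence term. With \eqref{eq:D} and \eqref{eq:Dc}, no upper bound on the $R_k$ is needed.

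The first property below is well known, and it is the only one needed to solve the betting game.

\begin{prop}[\emph{Positivity}]\label{p:pos}
$\Da(\mu_0,\dots,\mu_d)\ge0$, with equality if and only if $\mu_k=\mu_0$ whenever $\alpha_k\ne0$. Likewise $\Da(\mu_0,\dots,\mu_d\,|\,G)\ge0$, with equality if and only if $\mu_k(\cdot|g)=\mu_0(\cdot|g)$ for all $g$ whenever $\alpha_k\neq0$.
\end{prop}

The second property splits a multivariate divergence into bivariate ones.

\begin{prop}[\emph{Chain rule}]\label{p:chain}
For PMFs $\mu_0,\dots,\mu_d$ on $\mathcal X$, let $m_k$ be the PMF proportional to $(\mu_0^{\alpha_0}\cdots\mu_k^{\alpha_k})^{1/A_k}$, and let $\delta_k\coloneqq D_{S_k}(m_k\|\mu_k)$ for $k\ge1$. Then
\begin{equation}\label{eq:chain}
\mu_0^{\alpha_0}\cdots\mu_k^{\alpha_k}
=e^{-(\alpha_1\delta_1+\dots+\alpha_k\delta_k)}\,m_k^{A_k}
\qquad(k=0,\dots,d).
\end{equation}
In particular, $\Da(\mu_0,\dots,\mu_d)=\sum_{k=1}^d\gamma_k\delta_k$.
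\end{prop}

Both propositions are proved in Appendix~\ref{a:props}.

\section{Betting games and the utility-weighted distribution}\label{s:games}

The winner $x$ of a race is drawn from a PMF $p_0$. For $k=1,\dots,d$, a bookmaker offers odds $o_k\colon\mathcal X\to(0,\infty)$ and the gambler chooses a PMF $b_k$, thereby receiving $b_k(x)o_k(x)$ units of the $k$th commodity. The odds determine a constant and a PMF,
\begin{equation*}
F_k\coloneqq\sum_x\frac1{o_k(x)},\qquad p_k\coloneqq\frac1{F_ko_k},
\end{equation*}
and are called fair if $F_k=1$. In the game with side information, $p_0=p_0(x,g)$ is a joint PMF and the gambler sees $g$ first. The bets are then conditional PMFs $b_k(x|g)$, while the odds still depend only on $x$.

The utility of a bundle $(y_1,\dots,y_d)$ is a constant multiple of $\prod_ky_k^{1-R_k}$. We assume that the numbers $t_k\coloneqq R_k-1$ are all nonnegative or all nonpositive, and that their sum $T$ satisfies $T>-1$ and $T\ne0$. Such risk-aversion vectors correspond one-to-one to admissible orders through
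\begin{equation*}
\alpha_0=\frac1{1+T},\qquad\alpha_k=(R_k-1)\alpha_0,
\end{equation*}
in agreement with \eqref{eq:par}. This covers both regimes of \cite{DHT}, namely (i) all $R_k\ge1$, and (ii) all $R_k\in(0,1)$ with $\sum_kR_k>d-1$, apart from the point $R_1=\dots=R_d=1$. At that point the formulas have meaning only as limits, both here and in \cite{DHT}.

The isoelastic certainty equivalent is the amount $w$ for which the sure bundle $(w,\dots,w)$ is as good as the lotteries:
\begin{equation}\label{eq:ice}
w^{-T}=\sum p_0\prod_{k=1}^d(b_ko_k)^{-t_k}.
\end{equation}
The sum runs over $x$, or over $(x,g)$ if there is side information. Equation~\eqref{eq:ice} says precisely that
\begin{equation}\label{eq:rho}
\rho\coloneqq p_0\prod_{k=1}^d\Big(\frac{w}{b_ko_k}\Big)^{t_k}
\end{equation}
is a PMF. We call it the \emph{utility-weighted distribution}, since it gives each outcome's share of the expected utility. Raise \eqref{eq:rho} to the power $\alpha_0$, move the bets to the left, and substitute $1/o_k=F_kp_k$. This gives the pointwise identity
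\begin{equation}\label{eq:key}
\boxed{\ \rho^{\alpha_0}\,b_1^{\alpha_1}\cdots b_d^{\alpha_d}
=\Big(w\prod_{k=1}^dF_k^{\gamma_k}\Big)^{1-\alpha_0}\,
p_0^{\alpha_0}\,p_1^{\alpha_1}\cdots p_d^{\alpha_d}\ }
\end{equation}
with or without side information.

To state the results in the form of \cite{DHT}, we also name the functions
\begin{equation}\label{eq:h}
h_k\coloneqq p_0^{\alpha_0}\prod_{l=1}^do_l^{-\alpha_l}
\prod_{l=k+1}^db_l^{-\alpha_l}\qquad(k=1,\dots,d).
\end{equation}
Note that $h_k$ does not depend on $b_1,\dots,b_k$.

\section{Unconditional divergence and the value of the game}\label{s:unc}

\begin{result}[\emph{Value and regret without side information}]\label{r:1}
In the game of Section~\ref{s:games} without side information, every choice of bets satisfies
\begin{equation}\label{eq:r1a}
\log w=\Da(p_0,\dots,p_d)-\Da(\rho,b_1,\dots,b_d)-\sum_{k=1}^d\gamma_k\log F_k.
\end{equation}
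Moreover, let $q_k$ be the PMF proportional to $h_k^{1/A_k}$, which is independent of $b_k$. Then
\begin{equation}\label{eq:r1b}
\log w=\Da(p_0,\dots,p_d)+\sum_{k=1}^d\frac{\alpha_k}{\alpha_0-1}
\Big(D_{S_k}(q_k\|b_k)+\log F_k\Big).
\end{equation}
\end{result}

The proof is in Appendix~\ref{a:r1}. Equation~\eqref{eq:r1b} is Result~1 of \cite{DHT}, and $q_k$ is the PMF $q_X^{(k)}$ constructed there. In \eqref{eq:r1a} the bets enter through a single nonnegative term, which can be made to vanish. That term is therefore the gambler's \emph{regret}, the amount by which $\log w$ falls short of its maximum.

\begin{corollary}[\emph{Optimal value and optimal bets}]\label{c:1}
In the setting of Result~\ref{r:1},
\begin{equation*}
\max_{b_1,\dots,b_d}\log w=\Da(p_0,\dots,p_d)-\sum_{k=1}^d\gamma_k\log F_k.
\end{equation*}
For fair odds, $\max w=\exp\Da(p_0,\dots,p_d)$. The bets are optimal if and only if $b_k=\pi$ whenever $R_k\ne1$, where $\pi$ is the PMF proportional to $p_0^{\alpha_0}\cdots p_d^{\alpha_d}$.
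\end{corollary}

Thus it is optimal to place the same bet with every bookmaker, however much their odds differ. The logarithmic case is obtained by fixing the $\gamma_k$ and letting $T\to0$. Then $q_k\to p_0$ and $S_k\to1$, and \eqref{eq:r1b} becomes the $\gamma$-weighted average of Kelly's identities
$\mathbb E_{p_0}[\log(b_ko_k)]=D_1(p_0\|p_k)-D_1(p_0\|b_k)-\log F_k$.

\section{Conditional divergence and the value of side information}\label{s:con}

Since \eqref{eq:key} holds pointwise, it applies equally well when the gambler sees $g$ before betting.

\begin{result}[\emph{Value and regret with side information}]\label{r:2}
In the game of Section~\ref{s:games} with side information, every choice of bets satisfies
\begin{equation}\label{eq:r2a}
\log w=\Da(p_0,\dots,p_d\,|\,G)-\Da(\rho,b_1,\dots,b_d\,|\,G)
-\sum_{k=1}^d\gamma_k\log F_k.
\end{equation}
Moreover, define a conditional PMF $q_k$ and a PMF $\sigma_k$, both independent of $b_k$, by
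\begin{equation}\label{eq:qs}
q_k(x|g)\coloneqq\frac{h_k(x,g)^{1/A_k}}{\sum_{x'}h_k(x',g)^{1/A_k}},\qquad
\sigma_k(g)\propto\Big(\sum_xh_k(x,g)^{1/A_k}\Big)^{A_k/\alpha_0}.
\end{equation}
Then, regarding $\sigma_kq_k$ and $\sigma_kb_k$ as joint PMFs,
\begin{equation}\label{eq:r2b}
\log w\le\Da(p_0,\dots,p_d\,|\,G)+\sum_{k=1}^d\frac{\alpha_k}{\alpha_0-1}
\Big(D_{S_k}(\sigma_kq_k\|\sigma_kb_k)+\log F_k\Big).
\end{equation}
\end{result}

The proof is in Appendix~\ref{a:r2}. Inequality~\eqref{eq:r2b} is Result~2 of \cite{DHT}, where $\sigma_k$, $\sigma_kq_k$, and $\sigma_kb_k$ are called $q_G^{(k)}$, $q_{XG}^{(k)}$, and $r_{XG}^{(k)}$. The two corollaries below use only the equality \eqref{eq:r2a}.

\begin{corollary}[\emph{Optimal value and optimal bets with side information}]\label{c:2}
In the setting of Result~\ref{r:2},
\begin{equation*}
\max_{b_1,\dots,b_d}\log w=\Da(p_0,\dots,p_d\,|\,G)-\sum_{k=1}^d\gamma_k\log F_k,
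\end{equation*}
where the last sum vanishes for fair odds. The bets are optimal if and only if $b_k=\pi$ whenever $R_k\neq1$, where $\pi(\cdot|g)$ is the PMF proportional to $p_0(\cdot|g)^{\alpha_0}p_1^{\alpha_1}\cdots p_d^{\alpha_d}$.
\end{corollary}

\begin{corollary}[\emph{Data processing of the side information}]\label{c:3}
Let $H$ be obtained from $G$ through a stochastic matrix $\tau(h|g)$, with each of its finitely many values having positive probability, and put $p_0'(x,h)\coloneqq\sum_g\tau(h|g)p_0(x,g)$. For admissible orders and PMFs $p_1,\dots,p_d$ on $\mathcal X$,
\begin{equation*}
\Da(p_0',p_1,\dots,p_d\,|\,H)\le\Da(p_0,p_1,\dots,p_d\,|\,G).
\end{equation*}
For constant $H$, the left-hand side is the unconditional divergence.
\end{corollary}

DHT prove this with Minkowski's inequality. In Appendix~\ref{a:cor} we read it off from the game, following an operational argument that BLP point out for a single lottery and constant $H$ \cite{BLP}.

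\section{Summary and outlook}\label{s:sum}

The characterisation of multi-lottery betting rests on identity \eqref{eq:key}, which is a rearrangement of the definition of the certainty equivalent. Applying the unconditional or the conditional divergence to its two sides separates the value of the game from the regret, and positivity identifies the optimal bets. The bivariate terms of \cite{DHT} are what the chain rule produces from the regret after an ordering of the lotteries has been chosen.

The argument uses the product form of the utility, which lets the bets be moved across \eqref{eq:rho}. It would be interesting to know which other multi-commodity utilities allow the regret to be written as a divergence between a reweighted race and the bets.

\appendix

\section{Proofs of Propositions~\ref{p:pos} and~\ref{p:chain}}\label{a:props}

\begin{proof}[Proof of Proposition~\ref{p:pos}]
Let $\nu\coloneqq\prod_{k=1}^d\mu_k^{\gamma_k}$ and $f\coloneqq\log(\mu_0/\nu)$. Since $\alpha_0>0$, the power-mean and AM--GM inequalities give
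\begin{equation*}
\Da(\mu_0,\dots,\mu_d)=M_{\alpha_0-1}(f;\mu_0)\ge M_{-1}(f;\mu_0)
=-\log\sum_x\nu(x)\ge0.
\end{equation*}
The first inequality is tight exactly when $\mu_0\propto\nu$, and the second exactly when the $\mu_k$ with $\gamma_k>0$ coincide. The conditional statement follows from \eqref{eq:fibre}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:chain}]
Write $\mu_0^{\alpha_0}\cdots\mu_k^{\alpha_k}=N_km_k^{A_k}$ with constants $N_k>0$, so that $N_0=1$. The relation $N_km_k^{A_k}=N_{k-1}m_{k-1}^{A_{k-1}}\mu_k^{\alpha_k}$ rearranges to
\begin{equation*}
m_k^{S_k}\mu_k^{1-S_k}=(N_{k-1}/N_k)^{1/A_{k-1}}\,m_{k-1}.
\end{equation*}
The left-hand side sums to $e^{(S_k-1)\delta_k}=e^{\alpha_k\delta_k/A_{k-1}}$, and $m_{k-1}$ sums to $1$. Hence $N_k=e^{-\alpha_k\delta_k}N_{k-1}$, which gives \eqref{eq:chain}. The last claim follows by summing \eqref{eq:chain} over $x$ at $k=d$, where $A_d=1$.
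\end{proof}

\section{Proofs of the main results}\label{a:main}

\subsection{Proof of Result~\ref{r:1}}\label{a:r1}

\begin{proof}
Applying $\frac1{\alpha_0-1}\log\sum_x$ to both sides of \eqref{eq:key} gives \eqref{eq:r1a}. Dividing \eqref{eq:key} by $\prod_{l>k}b_l^{\alpha_l}$ gives
\begin{equation}\label{eq:partial}
\rho^{\alpha_0}b_1^{\alpha_1}\cdots b_k^{\alpha_k}=w^{1-\alpha_0}h_k.
\end{equation}
So Proposition~\ref{p:chain}, applied to $(\rho,b_1,\dots,b_d)$, has $m_k=q_k$ and yields $\Da(\rho,b_1,\dots,b_d)=\sum_k\gamma_kD_{S_k}(q_k\|b_k)$. As $-\gamma_k=\alpha_k/(\alpha_0-1)$, this turns \eqref{eq:r1a} into \eqref{eq:r1b}.
\end{proof}

\subsection{Proof of Result~\ref{r:2}}\label{a:r2}

\begin{proof}
Applying $\frac{\alpha_0}{\alpha_0-1}\log\sum_g(\sum_x\,\cdot\,)^{1/\alpha_0}$ to both sides of \eqref{eq:key} gives \eqref{eq:r2a}.

For \eqref{eq:r2b}, note that \eqref{eq:partial} still holds, now on $\mathcal X\times\mathcal G$. Hence, for each $g$, Proposition~\ref{p:chain} applied to $\rho(\cdot|g),b_1(\cdot|g),\dots,b_d(\cdot|g)$ has $m_k=q_k(\cdot|g)$ and $\delta_k(g)=D_{S_k}\big(q_k(\cdot|g)\|b_k(\cdot|g)\big)$. Inserting \eqref{eq:partial} and \eqref{eq:chain} into \eqref{eq:qs} gives
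\begin{equation*}
\sigma_k(g)=\frac{1}{Z_k}\,\rho(g)\,e^{-t_1\delta_1(g)-\dots-t_k\delta_k(g)},
\end{equation*}
where $Z_k$ is the normalising constant. With $Z_0\coloneqq1$, it follows that $\mathbb E_{\sigma_k}[e^{t_k\delta_k}]=Z_{k-1}/Z_k$. Therefore
\begin{align*}
\Da(\rho,b_1,\dots,b_d\,|\,G)=-\frac1T\log Z_d
&=\sum_{k=1}^d\gamma_kM_{t_k}(\delta_k;\sigma_k)\\
&\ge\sum_{k=1}^d\gamma_kM_{S_k-1}(\delta_k;\sigma_k)
=\sum_{k=1}^d\gamma_kD_{S_k}(\sigma_kq_k\|\sigma_kb_k).
\end{align*}
The first equality is \eqref{eq:fibre} combined with Proposition~\ref{p:chain}, and the last is the definition of $D_{S_k}$. The inequality is the power-mean inequality. It applies in both risk regimes because $\alpha_1,\dots,\alpha_d$ share a sign, so that
\begin{equation*}
t_k-(S_k-1)=\frac{\alpha_k(\alpha_1+\dots+\alpha_{k-1})}{\alpha_0A_{k-1}}\ge0.
\end{equation*}
Substituting the bound into \eqref{eq:r2a} gives \eqref{eq:r2b}.
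\end{proof}

\subsection{Proofs of the corollaries}\label{a:cor}

\begin{proof}[Proof of Corollaries~\ref{c:1} and~\ref{c:2}]
The first is the case $|\mathcal G|=1$ of the second. Call $b_k$ active if $\alpha_k\ne0$. By \eqref{eq:r2a} and Proposition~\ref{p:pos}, $\log w$ is at most the stated value, with equality exactly when, for every $g$, all active bets equal $\rho(\cdot|g)$. For fixed $g$, \eqref{eq:key} says that
\begin{equation*}
\rho(\cdot|g)^{\alpha_0}\prod_{k=1}^db_k(\cdot|g)^{\alpha_k}\propto\pi(\cdot|g).
\end{equation*}
If the active bets equal $\rho(\cdot|g)$, the left-hand side is $\rho(\cdot|g)$, so they equal $\pi(\cdot|g)$. Conversely, if they equal $\pi(\cdot|g)$, then $\rho(\cdot|g)^{\alpha_0}\propto\pi(\cdot|g)^{\alpha_0}$, so they equal $\rho(\cdot|g)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:3}]
Take the fair odds $o_k=1/p_k$. Let $b_k(x|h)$ be optimal bets given $H$, with certainty equivalent $w$. Each map $\phi$ from values of $G$ to values of $H$ defines bets $b_k(x|\phi(g))$ given $G$, with certainty equivalent $w_\phi$. If the values $\phi(g)$ are drawn independently from $\tau(\cdot|g)$, then \eqref{eq:ice} gives $w^{-T}=\mathbb E[w_\phi^{-T}]$. Since $y\mapsto y^{-T}$ is strictly monotone, $w\le\max_\phi w_\phi$. Now apply Corollary~\ref{c:2} to both games.
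\end{proof}

\section{Continuous sample spaces}\label{a:cont}

Let $\mathcal X$ and $\mathcal G$ carry $\sigma$-finite measures. Replace sums by integrals and PMFs by strictly positive probability densities, and drop all lotteries with $\alpha_k=0$. Assume that the $F_k$, $\log w$, and the relevant divergence of $p_0,\dots,p_d$ are finite. Then Results~\ref{r:1} and~\ref{r:2} hold with the same proofs, once we check that the constants $N_k$ and $Z_k$ are finite.

Fix $g$ and put $f_k\coloneqq\big(\rho(\cdot|g)^{\alpha_0}\prod_{l=1}^kb_l(\cdot|g)^{\alpha_l}\big)^{1/A_k}$. If $\alpha_1,\dots,\alpha_d\ge0$, then $f_k$ is a weighted geometric mean of probability densities. If they are nonpositive, then $f_k$ is a weighted geometric mean of $f_d$ and $b_{k+1}(\cdot|g),\dots,b_d(\cdot|g)$, and $f_d$ is integrable for almost every $g$ by \eqref{eq:key}. In either case AM--GM shows that $f_k$ is integrable, so $0<N_k<\infty$. Since $\delta_k\ge0$ and the $t_k$ share a sign, every $Z_k$ lies between $Z_0=1$ and $Z_d$. Finally, $\log Z_d$ is finite by \eqref{eq:r2a}.

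The choice $b_1=\dots=b_d=\pi$ gives $w^{-T}=\int(\int h_d\,dx)^{1/\alpha_0}dg\in(0,\infty)$. The argument of Appendix~\ref{a:cor} thus shows that it has zero regret, so it is optimal among the strategies considered here.

\end{document}
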